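# Exactness costs robustness in one-step transitions between attractors: a sharp law for random tasks under worst-case additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons with mixed selectivity allow an attractor network to follow any scheme of mental states and event-driven transitions. We ask how much noise such a transition can withstand. We consider binary recurrent neurons and one layer of bounded monotone hidden neurons. Perturbations are additive and worst-case, and a single update must end nearest to the correct attractor. Let α measure how far the noise-free transitions end from their targets. For a random task with s events and m states, where max(12, s ln s) ≤ m ≤ eˢ, the largest tolerable noise power is, with high probability, of order **α + 1/s**. No number of neurons, wiring or neural representation does better, and randomly connected neurons attain this order. Exact transitions, which the usual prescription imposes, therefore become fragile as these tasks acquire more events. The remedy is to drive a small, transition-specific set of neurons strongly in the wrong direction. With it, every task can be executed indefinitely, at one event per update and under perturbations of constant power, by a number of neurons linear in the number of states and transitions.

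## INTRODUCTION

The effect of an event on behavior usually depends on the rule that a subject has in mind. Rigotti et al. (2010) represented rules by attractors of a recurrent circuit, and events by inputs that move the circuit between attractors. They showed that context dependence calls for neurons with mixed selectivity, and that randomly connected neurons (RCNs) supply it. In their simulations the required number of neurons grew linearly with the number of states and transitions. Mixed selectivity has since become a standard account of prefrontal flexibility (Rigotti et al., 2013).

Attractors are used because they resist perturbations. The basins measured in that work, however, describe a network that is holding a state. The network is also exposed while it changes state, and the fluctuations of different neurons may then be correlated. Can a sufficiently large or sufficiently well designed population protect the transitions?

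We show that for random tasks it cannot, if each transition must reach its target exactly in one update when there is no noise. The power of the additive perturbation needed to misdirect that update falls in inverse proportion to the number of events, in the range of task sizes given above. The limit holds for all network sizes, weights and representations. It also applies, at a slower rate, to explicit tasks such as the composition of matrices.

The limit disappears if exactness is given up, and we determine the exchange rate up to constant factors. RCNs attain it, so on these tasks random wiring is as robust as any designed wiring, up to a constant. Our construction also proves, for discrete-time dynamics and orthogonal representations, the linear scaling that Rigotti et al. observed. The proof covers every task and every fixed basin size below one half, with basins measured by random flips as in their work.

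## RESULTS

### Perturbed transitions: the general framework

A task has m ≥ 2 mental states and s ≥ 1 events. Event a takes state q to state F(q,a). We call the r = ms pairs ω = (q,a) *transitions*, and F(ω) the *target* of ω. The symbol a = 0 denotes the absence of an event, with F(q,0) = q. Including these pairs, there are P = m + r *conditions*.

State q is represented by a pattern ξ^q ∈ {−1,1}^N of N recurrent neurons. Event a is represented by a pattern h^a of external neurons, with entries in [−1,1]. There are also M hidden neurons. One update, from recurrent activity x and external activity h, has two stages:

$$y_k=\phi_k\big(K_k\cdot[(x,h)+e]\big),\qquad x_i'=\operatorname{sign}\big(J_i\cdot[(x,h,y)+e']-\theta_i\big). \tag{1}$$

Each φ_k is non-decreasing with values in [−1,1], and sign(0) = 1. Weights and thresholds are arbitrary real numbers. The patterns ξ^q are distinct, and they are fixed points when a = 0 and e, e′ vanish.

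The vectors e and e′ are the perturbations present at the two stages. They have *power at most σ²* if their mean square over each population is at most σ². They may depend on the network and on its activity. Flipping a fraction σ²/4 of the neurons in each population is a special case.

The distance between two patterns is the fraction of neurons on which they differ. Let d be the smallest distance between two of the ξ^q. We describe a network by two quantities.

- Its **scatter** is the distance between ξ^{F(q,a)} and the unperturbed output from (ξ^q,h^a), averaged over the r transitions and divided by d.
- It **tolerates σ²** if, for every transition and all perturbations of power at most σ², the output is strictly closer to the target pattern than to any other ξ^p.

Let σ\*²(F,α) be the supremum of the tolerated powers over all networks with scatter at most α. The supremum ranges over sizes, weights and representations. The perceptron prescription of Rigotti et al. (2010) has zero scatter, as does every rule that fits all the conditions.

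### A difficulty that additional neurons do not remove

In an unperturbed transition, every coordinate of the presynaptic pattern z(ω) = (ξ^q,h^a,y) has the form

$$f(q,a)=\phi\big(g(q)+g'(a)\big), \tag{2}$$

where φ is non-decreasing with values in [−1,1]. For a uniformly chosen transition, define

$$\Lambda(F)=\sup_f\ \operatorname{Var}\big(\mathbb E[f(\omega)\mid F(\omega)]\big),$$

with the supremum over all functions of the form (2). This is the largest variance that the next mental state can explain in the response of one such neuron. It depends only on the task.

**Theorem 1.** *Suppose that no state is the target of more than half of the transitions. There is an absolute constant C such that:*

*(a) σ\*²(F,α) ≤ C(α + Λ(F)) for every α ≥ 0.*

*(b) For every network with scatter at most α ≤ 1/48, there is a zero-mean random perturbation, independent of the transition, with variance at most C(α + Λ(F)) at each neuron, that has the following effect. After a uniformly chosen transition, the expected distance from the target is at least d/16.*

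The idea is that the average presynaptic patterns leading to two different targets are almost equal. A neuron that treats all these transitions correctly must nevertheless distinguish the two averages. It is therefore very sensitive to their difference.

*Proof of (a).* The perturbation e′ = z(ω′) − z(ω) has power at most 4 and gives ω the output of ω′. Thus σ\*² ≤ 4, and we may assume α ≤ 1/48.

Put t = ⌊1/(48α)⌋ if α > 0, and t = ⌈1/Λ⌉ if α = 0. Here Λ > 0, because the indicator of a single transition has the form (2). In both cases 1/t ≤ 96α + Λ.

Let p be the target of a uniformly chosen transition. Draw ω₁,…,ω_t independently and uniformly among the transitions with target p. Draw p′ and ω′₁,…,ω′_t in the same way, independently, and set

$$D=\frac1t\sum_{j=1}^t\big(z(\omega_j)-z(\omega_j')\big).$$

By the law of total variance, every coordinate satisfies

$$\mathbb E D_k^2\le 2(\Lambda+1/t). \tag{3}$$

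Let Q be the sum, over the three populations, of the mean square of D. Let T be the sum, over the 2t sampled transitions, of the distance between output and target. Each sampled transition is uniformly distributed, so EQ ≤ 6(Λ + 1/t) and ET ≤ 2tαd ≤ d/24.

The event p ≠ p′ has probability at least 1/2. Conditioning on it and applying Markov's inequality twice, we find an outcome with

$$p\ne p',\qquad Q\le36(\Lambda+1/t),\qquad T\le d/4 .$$

Call recurrent neuron i *good* if ξ_i^p ≠ ξ_i^{p′} and it takes its target value in all 2t sampled transitions. At least 3/4 of the neurons on which the two patterns differ are good. Define the signed current

$$\mu_i(\omega)=\xi_i^{F(\omega)}\big(J_i\cdot z(\omega)-\theta_i\big).$$

For a good neuron the 2t sampled signed currents are non-negative, and those with target value −1 are positive. Hence

$$S_i:=\xi_i^p\,J_i\cdot D=\frac1t\sum_j\big(\mu_i(\omega_j)+\mu_i(\omega_j')\big)>0. \tag{4}$$

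Apply e = 0 and e′ = −8D during transition ω_j. The signed current becomes μ_i(ω_j) − 8S_i. By Eq. 4, this is negative for at least 7/8 of the indices j.

Some j therefore reverses at least 7/8 of the good neurons. These make up at least 21/32 of the neurons that distinguish ξ^p from ξ^{p′}, so the output is closer to ξ^{p′} than to its target. The perturbation has power at most 64Q. ∎

Part (b) is proved in the Appendix.

### Which tasks are affected?

A *random task* is one whose r targets are independent and uniformly distributed.

**Proposition 2.**

*(a) A random task satisfies Λ ≤ C(1/s + (ln s)/m) with probability at least 1 − e^{−m}.*

*(b) Let the states and the events be the elements of a finite group, with F(q,a) = qa. If every non-trivial irreducible complex representation has dimension at least D₀, then Λ ≤ 4(1 + log₂ s)²/D₀.*

The proof is in the Appendix. For 2 × 2 matrices of determinant one modulo an odd prime n, one can take D₀ = (n−1)/2. The tolerance of exact transitions then tends to zero as n grows.

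The number of events alone does not cause the difficulty. Suppose that states and events are binary strings of the same length, and that F adds them modulo 2. For each character χ of this group, use neurons x_χ = χ(q) and h_χ = χ(a), with

$$y_\chi=\operatorname{sign}(x_\chi+h_\chi-1),\qquad x'_\chi=\operatorname{sign}(2y_\chi-x_\chi-h_\chi+1).$$

The transitions are exact and d = 1/2. An output can be wrong only if one of the five perturbation entries that reach it has size at least 1/4. This affects a fraction at most 80σ² of the outputs, so every σ² < 1/320 is tolerated, for any s.

### The importance of inexact transitions

Equation 4 exploits the fact that currents with the correct sign add up when they are averaged over transitions. To prevent this, we make their average vanish while almost all of them keep the correct sign.

For each neuron and transition, independently, let η_{iω} equal 1 with probability 1 − ε, and −(1−ε)/ε with probability ε. Prescribe the current

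$$U_{i\omega}=\xi_i^{F(\omega)}\eta_{i\omega}. \tag{5}$$

About a fraction ε of the neurons now goes the wrong way in each transition. In return, the currents have mean zero and are independent across transitions. Perturbation power is then amplified by a factor of order 1/ε, however many transitions share a target. The misplaced neurons are corrected by subsequent updates.

### Randomly connected neurons attain the limit

In an *RCN network*, the hidden neurons have φ = tanh and independent Gaussian weights (see Methods). Let Δ be the largest number of conditions with a common target.

**Theorem 3.** *There are absolute constants α₀, c, c′, C > 0 with the following property. Take any task, any α ∈ [0,α₀] and any r_B ∈ [0,1/2). Put G = min(Δ,1/α) and β₀ = c′G^{−1/3}. There is an RCN network with orthogonal representations and at most*

$$C\left(\frac{G}{1-2r_B}\right)^{C}P$$

*neurons such that:*

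*(a) Its scatter is at most α.*

*(b) It tolerates σ² = c/G.*

*(c) If x is within distance β₀ of ξ^q, then for every a, including a = 0, and all perturbations of power at most cG^{−4/3}, the output is within β₀ of ξ^{F(q,a)}.*

*(d) Without events or perturbations, every pattern within β₀ of ξ^q converges to ξ^q. So does a pattern obtained from ξ^q by flipping ⌊r_B N⌋ randomly chosen neurons, with probability at least 1 − 1/N.*

*A draw of the random weights admits suitable output weights J with probability at least 1 − 2/P.*

The proof is in the Appendix. Together with Theorem 1, it gives the main result.

**Theorem 4.** *Let max(12, s ln s) ≤ m ≤ eˢ. With probability at least 1 − e^{−m} − e^{−3s}, a random task satisfies*

$$c\left(\alpha+\frac1s\right)\ \le\ \sigma_*^2(F,\alpha)\ \le\ C\left(\alpha+\frac1s\right)\qquad\text{for all }\alpha\in[0,1],$$

*with absolute constants c, C > 0. The lower bound is attained by RCN networks.*

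*Proof.* The number of transitions into a state is binomial with mean s. By the Chernoff bound it reaches 6s with probability at most 2^{−6s}. Except with probability m2^{−6s} ≤ e^{−3s}, every state therefore receives fewer than 6s ≤ r/2 transitions, and Δ ≤ 7s.

Theorem 1(a) and Proposition 2(a) give the upper bound. Theorem 3(a,b), applied with min(α,α₀), gives the lower bound. ∎

### Constant tolerance requires only a linear number of neurons

Take α = α₀ in Theorem 3. Then G ≤ 1/α₀ for every task, and part (c) can be applied repeatedly.

**Corollary 5.** *There is an absolute constant σ₀ > 0 such that, for each fixed r_B < 1/2, every task has an RCN network with O(m + r) neurons and the basins of Theorem 3(d) that behaves as follows. Started at an attractor, it stays nearest to the correct attractor throughout any sequence of events. Events may arrive at every update or after arbitrary pauses, and perturbations of power σ₀² may act at every update.*

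The constants do not depend on m, s or F. The size depends polynomially on 1/(1 − 2r_B), with all populations allowed to grow. For the random tasks of Theorem 4 with large s, no network with exact transitions has this property, whatever its size.

### Predicted features of robust circuits

Within this model, and for tasks with small Λ, Theorem 1 has two observable consequences.

1. A circuit that tolerates power σ² must have scatter at least σ²/C − Λ. A proportional share of its state-coding neurons should briefly disagree with the state being entered.
2. In a circuit with little scatter, weak shared fluctuations should disrupt transitions when they are aligned with differences between target-averaged presynaptic patterns.

The first resembles the intermittent selectivity described by Rigotti et al. (2010), and the transient activity that precedes stable prefrontal coding (Stokes et al., 2013). We have not tested this interpretation against data.

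## DISCUSSION

Mixed selectivity makes the conditions of a task solvable. We have shown that, for random tasks with many events, every exact one-step solution is sensitive to weak additive perturbations. Robustness then needs a further kind of diversity, in the responses of the neurons that encode the state.

### Other limits on robust computation

The closest precedent for Theorem 1 is the discriminator argument of Hajnal et al. (1993). It shows that a threshold gate needs large weights when each of its inputs correlates weakly with its output. That argument concerns one gate, and a population of individually sensitive neurons can still be collectively robust. Theorem 1 finds one perturbation that misleads a population, makes no assumption on weights or representations, and gives the sharp dependence on scatter. Its sampling step is an instance of Maurey's method (Pisier, 1981).

Conflicts between accuracy and robustness are known for classifiers (Tsipras et al., 2019), including ones caused by fitting noisy labels (Sanyal et al., 2021). Here the labels are noiseless, and the population remains correct on every transition. The law of robustness of Bubeck and Sellke (2021) weakens as parameters are added, whereas our limit does not. The noise in Theorem 1(b) is related in spirit to information-limiting correlations (Moreno-Bote et al., 2014).

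### Other models based on random connections and attractors

Barak et al. (2013) and Babadi and Sompolinsky (2014) analyzed random expansions under random input noise. Dirksen et al. (2022) and Becchetti et al. (2026) proved separability and rank guarantees for random layers. Cotteret et al. (2024) built attractor state machines and measured their capacity numerically. To our knowledge, no earlier result gives a linear size bound for random recurrent implementations of arbitrary tasks under continuing worst-case perturbations.

Our construction sharpens overlaps by raising them to a power, as in dense associative memory (Krotov and Hopfield, 2016). Hoover et al. (2024) approximated such memories with random features.

Adversarial fault tolerance has recently been obtained for designed circuits (Anshu et al., 2026; see arXiv:2612.29299 for a constant fraction of faults in quantum circuits). Those schemes can be far smaller for tasks with short descriptions. They address general circuits with many physical steps available for a logical operation, whereas we use one random layer and one update per event.

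### What remains open?

Theorem 1 uses additive perturbations, which can take a signal outside its usual range. We have not proved it for flips alone. It judges the output after one update, and it does not exclude later recovery from a pattern that is nearer to a wrong attractor.

For indefinitely long operation we obtain power of order G^{−4/3}, which falls short of the one-update order G^{−1} when G is large. The constants are not optimized, so the results describe scaling. Continuous-time dynamics and local learning of the currents in Eq. 5 are not treated.

### Conclusion

For random tasks in the stated range, the worst-case tolerance of a one-step transition is set by its scatter and by the number of events. Random connectivity already achieves the best order. A fixed small scatter gives constant tolerance at linear size for every task.

## METHODS: DETAILS OF THE MODEL

### The RCN network

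The recurrent and external populations both have N neurons, where N ≥ P is a power of two. The ξ^q are distinct rows of a Hadamard matrix, and so are h⁰,…,h^s. Thus d = 1/2.

Write u = (x,h)/√(2N) for the input to the hidden layer, and u_ω for the unperturbed input in condition ω. Hidden neuron k has activity

$$y_k(u)=\tanh(w_k\cdot u),$$

where the w_k are independent standard Gaussian vectors in ℝ^{2N}. The synaptic variance is thus the inverse of the number of inputs, as in Rigotti et al. (2010). The recurrent neurons have threshold zero and receive input only from the hidden neurons.

### Conventions and results used

Norms are Euclidean or operator norms unless marked otherwise. The symbols c and C denote positive absolute constants whose values may change. We use Doob's inequality, Bernstein's inequality, Gaussian concentration, and standard bounds for nets and Gaussian matrices (see Vershynin, 2018, for the last three). We also use the following results.

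**(R) Rio (2009).** Martingale differences satisfy ‖ΣZ_j‖²_{L^ℓ} ≤ (ℓ−1)Σ‖Z_j‖²_{L^ℓ} for ℓ ≥ 2.

**(T) Tikhomirov (2018), in a special case.** Let X ∈ ℝⁿ be centered with identity covariance. Suppose that ‖X‖² ≤ Bn, and that E|v·X|⁸ ≤ B for all unit vectors v. For M ≥ 2n independent copies, ‖M⁻¹ΣX_kX_kᵀ − I‖ ≤ C_B√(n/M) with probability at least 1 − 1/n.

**(L) Latała (2005).** A matrix V with independent centered entries satisfies

$$\mathbb E\|V\|\le C\Big[\max_i\Big(\sum_j\mathbb EV_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EV_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EV_{ij}^4\Big)^{1/4}\Big].$$

**(Q) Gowers (2008); Babai et al. (2008).** For a group as in Proposition 2(b), and independent uniform elements q and a,

$$\operatorname{Var}\big(\mathbb E[f_1(q)f_2(a)\mid qa]\big)\le \mathbb Ef_1^2\;\mathbb Ef_2^2/D_0 .$$

## APPENDIX

### Noise that is independent of the transition

We prove Theorem 1(b). Take the random vector D from the proof of part (a), without conditioning. Let e = 0 and e′ = ±8D, with an independent fair sign. Equation 3 gives the variance bound. Let ω₀ be the transition being executed, chosen uniformly and independently.

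Put V_i = Pr(ξ_i^p ≠ ξ_i^{p′}). The average of V_i over neurons is at least d/2.

Condition on the target values of neuron i in ω₁, ω′₁ and ω₀, with the first two different. Then ω₀ is an independent copy of one of ω₁ and ω′₁. Consequently, with probability at least V_i/2,

$$\xi_i^p\neq\xi_i^{p'}\quad\text{and}\quad\mu_i(\omega_0)\le\max\{\mu_i(\omega_1),\mu_i(\omega_1')\}.$$

We remove two events from this one.

- Neuron i misses its target in one of the 2t sampled transitions. Averaged over i, this has probability at most d/24.
- Neuron i is good, but μ_i(ω₁) + μ_i(ω′₁) ≥ 8S_i. By Eq. 4 and symmetry in j, this has probability at most V_i/8.

On the remaining event, μ_i(ω₀) < 8S_i = |J_i·e′|. One of the two signs therefore makes neuron i wrong. The expected distance from the target is at least

$$\tfrac12\left(\tfrac38\cdot\tfrac d2-\tfrac d{24}\right)\ge \tfrac d{16}.\qquad∎$$

### Estimating the variance explained by the target

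We prove Proposition 2. Given a function of the form (2), order the events by decreasing g′(a). Each set {f > λ} then meets each row q in an initial segment. Call a set with this property, for some ordering of the events, a *staircase*.

Write b(S) = Var(E[1_S | F]). We have f = −1 + ∫₋₁¹ 1_{f>λ} dλ, and the standard deviation of a conditional mean is a seminorm. Hence

$$\Lambda\le4\max_{\text{staircases }S}b(S). \tag{6}$$

**Random tasks.** Let ρ be the fraction of transitions in S. Completing the square gives

$$r\,b(S)=\max_{v\in[-1,1]^m}\sum_\omega\Big[2v_{F(\omega)}\big(1_S(\omega)-\rho\big)-v_{F(\omega)}^2\Big].$$

The maximizer is v_p = E[1_S | F = p] − ρ, with v_p = 0 for unused targets. Rounding it toward zero to multiples of s^{−1/2} loses at most r/s = m.

Fix a grid vector v ∈ [−1,1]^m and an ordering of the events. Put v̄ = m⁻¹Σv_p and v₂ = ‖v‖²/m. Since Σ(1_S − ρ) = 0, we may replace v by v − v̄ in the linear term. The contribution of row q is then at most

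$$Y_q=4\max_{j\le s}|Z_{qj}|-\sum_av_{F(q,a)}^2,\qquad Z_{qj}=\sum_{a\le j}\big(v_{F(q,a)}-\bar v\big).$$

The steps of Z are independent and centered, with size at most 2 and variance at most v₂. Doob's L² inequality, applied to exp(±Z_{qj}/32), gives

$$\mathbb E\exp\big(\max_j|Z_{qj}|/16\big)\le8e^{sv_2/256}.$$

Also, since e^{−x} ≤ 1 − x/2 on [0,1],

$$\mathbb E\exp\Big(-\sum_av_{F(q,a)}^2/64\Big)\le e^{-sv_2/128}.$$

By Cauchy–Schwarz and the independence of the rows,

$$\mathbb E\exp\Big(\sum_qY_q/128\Big)\le8^{m/2}e^{-s\|v\|^2/512}.$$

Summed over all orderings and grid vectors, the right side is at most

$$s!\Big(\sqrt8\sum_{n\in\mathbb Z}e^{-n^2/512}\Big)^m\le s!\,e^{5m}.$$

By Markov's inequality, except with probability e^{−m}, every staircase satisfies r·b(S) ≤ m + 128(6m + s ln s). Equation 6 gives part (a).

**Groups.** Split each initial segment into dyadic intervals, at most one of each length. For a fixed length, the resulting part of S is a union of rectangles E_j × I_j. The sets E_j are disjoint, and so are the intervals I_j.

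By (Q) and Cauchy–Schwarz, the conditional mean of this part has standard deviation at most

$$D_0^{-1/2}\sum_j\sqrt{|E_j||I_j|/(ms)}\le D_0^{-1/2}.$$

There are at most 1 + log₂ s lengths, so Eq. 6 gives part (b). ∎

### Reading the current condition from the RCNs

We first construct a linear readout that identifies the current condition and suppresses errors in the state. It does not depend on F.

**The mean response.** For a standard Gaussian vector w, the variables

$$g_q=w\cdot(\xi^q,0)/\sqrt N,\qquad g'_a=w\cdot(0,h^a)/\sqrt N$$

are independent standard Gaussians. Let H₄(z) = z⁴ − 6z² + 3. Let A(g) and B(g) be positive multiples of

$$H_4(\sqrt2\,g)\,e^{-g^2/2}\quad\text{and}\quad g\,e^{-g^2/2},$$

normalized to have unit Gaussian mean square. Both are bounded. For smooth Ψ with bounded derivatives, a change of variable and Gaussian integration by parts give

$$\mathbb E[A(g)\Psi(g)]=c_A\,\mathbb E\Psi^{(4)}(g/\sqrt2),\qquad \mathbb E[B(g)\Psi(g)]=c_B\,\mathbb E\Psi'(g/\sqrt2), \tag{7}$$

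with c_A, c_B > 0. In particular, A and B are centered. The P functions χ_{qa}(w) = A(g_q)B(g′_a) are therefore orthonormal.

For a real input u = (x,h)/√(2N), define the overlaps o_q = x·ξ^q/N and o′_a = h·h^a/N. The variable w·u equals (o_q g_q + o′_a g′_a)/√2 plus a Gaussian independent of g_q and g′_a. Applying Eq. 7 in both variables shows that E[χ_{qa} tanh(w·u)] is a fixed positive multiple of o_q⁴o′_aκ(τ). Here τ² = ‖u‖² − (o_q² + o′_a²)/4, and

$$\kappa(\tau)=\mathbb E\tanh^{(5)}(\tau g)=\int_0^\infty\frac{k^5e^{-\tau^2k^2/2}}{\sinh(\pi k/2)}\,dk .$$

The last equality follows from the Fourier transform of tanh′ = sech². It shows that κ lies between two positive constants on [0,2].

Let γ = E[χ_ω tanh(w·u_ω)], which is a positive absolute constant. Define Γ(u) = γ⁻¹E[χ tanh(w·u)] ∈ ℝ^P. We have shown that Γ(u_ω) is the unit vector **1**_ω, and that

$$\Gamma_{qa}(u)=k_{qa}(u)\,o_q^4\,o'_a,\qquad c\le k_{qa}(u)\le C\quad\text{when }\|u\|\le2. \tag{8}$$

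**Lemma 6.** *Let 0 < δ ≤ 1/2 and M ≥ Cδ⁻⁵(N + P). With probability at least 1 − 2/P, there is a P × M matrix R with ‖R‖ ≤ C/√M such that*

$$\|Ry(u)-\Gamma(u)\|\le C\delta\,\|u-u_\omega\|$$

*for every condition ω and every u with ‖u − u_ω‖ ≤ 2.*

*Proof.* We first make the readout exact on the unperturbed inputs, and then control its increments.

*Step 1: exactness.* Decompose

$$\tanh\big((g+g')/\sqrt2\big)=\psi_1(g)+\psi_1(g')+\gamma A(g)B(g')+\psi_2(g,g'),$$

where ψ₁(g) is the mean of the left side over g′. The function ψ₁ is bounded and centered. The function ψ₂ is bounded, has mean zero in each argument separately, and is orthogonal to A(g)B(g′).

Let X(w) list the χ_ω together with the normalized functions ψ₁(g_q), ψ₁(g′_a) and ψ₂(g_q,g′_a), omitting any that vanish. Its dimension n lies between P and 4P. Its coordinates are centered, orthonormal and bounded by an absolute constant. Their span contains every function tanh(w·u_ω).

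Apply (R) to the sum over q, and then to the sum over a. This gives

$$\|v\cdot X\|_{L^\ell}\le C\ell\,\|v\|\qquad(\ell\ge2). \tag{9}$$

Let **X** be the matrix with columns X(w_k), and put Σ = **XX**ᵀ/M. By (T), ‖Σ − I‖ ≤ δ except with probability 1/P. Let Π select the coordinates χ_ω, and define

$$R=\gamma^{-1}\Pi\,\Sigma^{-1}\mathbf X/M .$$

Then ‖R‖ ≤ C/√M. For a function f, write Rf for R applied to the vector (f(w_k))_k. If f = v·X, then γRf = Πv = E[χf]. In particular, Ry(u_ω) = Γ(u_ω).

*Step 2: reduction to an empirical average.* Put ‖f‖²_M = M⁻¹Σ_k f(w_k)² and

$$\mathcal D(f)=M^{-1}\sum_k\chi(w_k)f(w_k)-\mathbb E[\chi f].$$

The bound on Σ and Bessel's inequality give

$$\|\mathcal D(f)\|\le2\|f\|_M+\|f\|_{L^2},\qquad \|\gamma Rf-\mathbb E[\chi f]\|\le\|\mathcal D(f)\|+3\delta\|f\|_M. \tag{10}$$

Write u = u_ω + bv, with ‖v‖ = 1 and 0 ≤ b ≤ 2. Then tanh(w·u) = tanh(w·u_ω) + b f(w), where

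$$f(w)=\int_0^{w\cdot v}\tanh'(w\cdot u_\omega+b\lambda)\,d\lambda . \tag{11}$$

Except with probability e^{−cM}, the matrix with rows w_k has norm at most 2√M. Then ‖f‖_M ≤ 2 for all these functions. By Step 1 and Eq. 10, it suffices to prove that ‖𝒟(f)‖ ≤ Cδ uniformly in ω, b and v.

*Step 3: the uniform bound.* Put L = 4/δ. Choose v′ within δ of v in a net of the unit sphere, and b′ within δ/L² of b in a grid. Define f̄ by Eq. 11, with b′ in place of b and with upper limit w·v′ clipped to [−L,L]. Then |f̄| ≤ L, and

$$|f-\bar f|\le|w\cdot(v-v')|+(|w\cdot v'|-L)_++\delta. \tag{12}$$

The middle term has L² norm at most √3/L ≤ δ/2. Its empirical norm is an M^{−1/2}-Lipschitz function of M independent standard Gaussians. That norm therefore exceeds δ with probability at most exp(−δ²M/8).

For a fixed unit vector ν ∈ ℝ^P, Eq. 9 shows that (ν·χ)f̄ has subexponential norm at most CL. Bernstein's inequality gives

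$$\Pr\big(|\nu\cdot\mathcal D(\bar f)|>\delta\big)\le2e^{-c\delta^4M}.$$

Take ν in a 1/2-net. The number of choices of (ω,b′,v′,ν) is at most

$$CP\delta^{-3}(3/\delta)^{2N}5^P\le e^{C(N+P)/\delta}.$$

With the stated M, all the exceptional events in Steps 2 and 3 have total probability at most 1/P. Outside them, ‖𝒟(f̄)‖ ≤ 2δ. Equations 10 and 12 also give ‖𝒟(f − f̄)‖ ≤ Cδ. ∎

### The prescription for the output weights

We set J = UR, where U is an N × P matrix of prescribed currents.

If Δ ≤ 1/α, which includes α = 0, let column ω of U be ξ^{F(ω)}. Orthogonality gives ‖U‖² = NΔ.

Otherwise, keep these columns for the m conditions with a = 0. They form a block of norm √N. For the r transitions, use Eq. 5 with ε = α/4. These entries are independent and centered, with second moments at most 1/ε and fourth moments at most 2/ε³.

Require N ≥ 24GP, which in this case equals 6P/ε. By (L), the random block has expected norm at most C√(N/ε). By the Chernoff bound, the probability that some column has more than 2εN reversed entries is at most Pe^{−2P} < 1/2. Markov's inequality then gives a realization that satisfies both bounds.

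In both cases,

$$\|U\|^2\le CGN,\qquad |U_{i\omega}|\ge1. \tag{13}$$

Let α_ω be the distance between the sign pattern of column ω and ξ^{F(ω)}. Then α_ω ≤ α/2. It is zero when a = 0, and it is zero for all ω in the first case.

### Stability of the attractors and of the transitions

We now prove Theorem 3. Let x be at distance β ≤ 1/64 from ξ^q, let ω = (q,a), and let the perturbations have power at most σ² ≤ 1/16.

The perturbed recurrent pattern differs from ξ^q by a vector of root mean square b ≤ 2√β + σ ≤ 1/2. By orthogonality, the overlaps of the perturbed input u satisfy

$$o_q,\ o'_a\in[\tfrac12,\tfrac32],\qquad\sum_{p\ne q}o_p^2\le b^2,\qquad\sum_{a'\ne a}o_{a'}'^2\le\sigma^2 .$$

Equation 8 gives Γ_ω(u) ≥ c and

$$\sum_{\omega'\ne\omega}\Gamma_{\omega'}(u)^2\le C(b^8+\sigma^2).$$

We also have ‖u − u_ω‖² ≤ (b² + σ²)/2. The perturbation of the hidden population changes the readout by a vector of norm at most Cσ. By Lemma 6, the readout is therefore

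$$\Gamma_\omega(u)\,\mathbf 1_\omega+\zeta,\qquad\|\zeta\|^2\le C(\beta^4+\delta^2\beta+\sigma^2).$$

Neuron i takes the sign of U_{iω} unless |(Uζ)_i| ≥ Γ_ω(u). By Eq. 13, the fraction of such exceptions is at most CG‖ζ‖²/Γ_ω(u)². The distance β′ of the output from its target thus satisfies

$$\beta'\le\alpha_\omega+C_0G\,(\beta^4+\delta^2\beta+\sigma^2), \tag{14}$$

with an absolute constant C₀ ≥ 1.

Choose

$$\beta_0=\tfrac1{64}(C_0G)^{-1/3},\qquad\alpha_0=\frac1{512\sqrt{C_0}},\qquad\delta^2\le\frac1{8C_0G}.$$

If α_ω > 0, then G = 1/α, and α ≤ α₀ implies α ≤ β₀. So α_ω ≤ β₀/2 in all cases. For β ≤ β₀, Eq. 14 becomes

$$\beta'\le\alpha_\omega+\beta/4+C_0G\sigma^2. \tag{15}$$

This inequality has four consequences.

- With β = σ = 0, each ξ^q is a fixed point and the scatter is at most α. This is (a).
- With β = 0 and σ² = 1/(16C₀G), we get β′ < 1/4 = d/2. This is (b).
- With β ≤ β₀ and σ² ≤ β₀/(4C₀G), we get β′ ≤ β₀. This is (c).
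- With a = 0 and σ = 0, the distance shrinks by a factor of at least four at each update. It is a multiple of 1/N, so it reaches zero. This is the first part of (d).

It remains to treat a pattern with ⌊r_B N⌋ random flips, in the absence of events and perturbations. Its overlap with ξ^q is at least o = 1 − 2r_B.

For p ≠ q, the overlap o_p is −2/N times a sum sampled without replacement from a balanced list of signs. Hoeffding's (1963) inequality gives E o_p⁸ ≤ C/N⁴.

Here ‖u‖ = 1, so Eq. 8 and Lemma 6 apply with ω = (q,0), and Γ_ω(u) ≥ co⁴. The count that led to Eq. 14 now gives

$$\beta'\le C_1G\,o^{-8}\Big(\sum_{p\ne q}o_p^8+\delta^2\Big).$$

Put ϑ = β₀o⁸/(2C₁G) and δ² = min{ϑ, 1/(8C₀G)}. Let N be the least power of two above max{24GP, C/ϑ}. By Markov's inequality, the sum over p exceeds ϑ with probability at most Cm/(N⁴ϑ) ≤ 1/N. Otherwise β′ ≤ β₀, and the pattern converges to ξ^q.

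Finally, take M = ⌈Cδ⁻⁵(N + P)⌉. Both 1/δ and N/P are at most a constant times a fixed power of G/o. The total 2N + M therefore satisfies the bound in Theorem 3. ∎
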